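# Non-Convexity of Optimal Actions, Multiple Peaks, and the Number of Local Crossings

Claude

*Autonomous unpublished manuscript*

Consider a decision problem with $N$ states and finitely many ordered actions, each uniquely optimal under some belief. Chen (2026) shows that if every set of optimal actions is convex, then the problem is quasi-concave. The states can then be ordered so that the payoff difference between any two adjacent actions changes sign at most once. We determine how many sign changes are needed in the worst case, as $N\to\infty$, when convexity or quasi-concavity is relaxed.

First, if just one optimal set may be non-convex, the answer is $(1+o(1))\sqrt{N/2}$. For a fixed number $r$ of non-convex optimal sets, it is of order $N^{r/(r+1)}$. Second, if expected payoff may have a fixed number $m$ of peaks, it is of order $N^{(2m-2)/(2m-1)}$. In both cases we identify the leading constant in terms of the worst-case rectilinear traveling salesman constant.

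## 1. Basic Setting

Let $\Theta$ be a set of $N$ states, $A=\{a_0<\dots<a_k\}$ a set of actions, and $u:A\times\Theta\to\mathbb R$ a payoff function. We write $u(a)\in\mathbb R^\Theta$ for the payoff vector of $a$. For a belief $p$, let $u(a,p)=p\cdot u(a)$ and $A^*(p)=\arg\max_a u(a,p)$. The sets $A^*(p)$ are the *optimal sets*. A subset of $A$ is *convex* if it consists of consecutive actions. Following Chen (2026), we assume that

$$\text{for every } a\in A \text{ there is a belief } p \text{ with } A^*(p)=\{a\}. \tag{1}$$

By continuity, this belief can be taken to have full support.

A *peak* of $u(\cdot,p)$ is a run of consecutive actions on which the payoff is constant and higher than at any action adjacent to the run. The problem is *quasi-concave* if there is only one peak under every belief. The *increments* are the vectors $\Delta_i=u(a_i)-u(a_{i-1})$, $i=1,\dots,k$.

**Definition 1.** The *crossing number* $\chi$ of the problem is the least integer such that, along some ordering of $\Theta$, every increment has at most $\chi$ sign changes. Zero entries are ignored.

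Clearly $\chi\le N-1$. The local single-crossing property, after any relabeling of the states, implies $\chi\le1$. Hence Propositions 1 and 3 of Chen (2026) give $\chi\le 1$ whenever all optimal sets are convex. Conditions that allow more than one crossing are studied by Chen, Ishida, and Suen (2022) in signaling and by Constantinescu and Wattenhofer (2022) in voting.

For a finite list $Y$ of points in $\mathbb R^d$, let $L(Y)$ be the least $\ell_1$-length of a path through them. Let $\rho_d(n)$ be the maximum of $L(Y)$ over lists of $n$ points in $[0,1]^d$. For $d\ge2$, put

$$\gamma=1-\frac1d,\qquad \alpha_d=\lim_{n\to\infty}\frac{\rho_d(n)}{n^{\gamma}}.$$

Lemma 1 below shows that the limit exists, that $\alpha_2=\sqrt2$, and that $1/(2e)\le\alpha_d/d\le2^{-\gamma}$. We do not evaluate $\alpha_d$ for $d\ge3$.

## 2. Non-Convex Optimal Sets and the Crossing Number

Let $S_r(N)$ be the largest crossing number among problems that have $N$ states, satisfy (1), and have at most $r$ distinct non-convex optimal sets. The number of actions is finite but unrestricted.

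**Proposition 1.** *For each fixed $r\ge1$, as $N\to\infty$,*

$$S_r(N)=\Big(\frac{\alpha_{r+1}}{r+1}+o(1)\Big)N^{r/(r+1)}.$$

*In particular, $S_1(N)=(1+o(1))\sqrt{N/2}$. Moreover, for all $r\ge1$ and $N\ge3$,*

$$S_r(N)\ge\frac{N-3}{2e}\,N^{-1/(r+1)}.$$

By the last inequality, $\lfloor\log_2N\rfloor$ non-convex optimal sets can already force a number of sign changes that is linear in $N$.

We prove Proposition 1 by showing that the states of such a problem behave like points in $\mathbb R^{r+1}$, and its increments like axis-parallel hyperplanes.

### 2.1. Lower Bound

Put $d=r+1$ and number the coordinates $0,\dots,r$. Let $Y$ be any list of $N-2$ points in $[1,2]^d$. The states are the points of $Y$ and two further states, $\theta_-$ and $\theta_+$. For a large integer $t$, let $A=\{i/t:0\le i\le dt\}$, and call $A\cap[j,j+1]$ *block $j$*.

Set $u(0,\theta)=0$. For $j=0,\dots,r$ and $s\in[0,1]$, let

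$$u(j+s,\theta)=u(j,\theta)+sG_j(\theta)+s(1-s)H_j(\theta),$$

with the following coefficients.

| State | $(G_0,H_0)$ | $(G_j,H_j)$, $j\ge1$ |
|---|---|---|
| $\theta_-$ | $(-2,1)$ | $(-2,1)$ |
| $\theta_+$ | $(2,1)$ | $10^{-j}(2,1)$ |
| $y\in Y$ | $(y_0,2)$ | $(-y_j,-2)$ |

Writing $G_j(p)$ and $H_j(p)$ for expectations, we have

$$\begin{aligned}
u(j+s,p)-u(j,p)&=s\,[G_j(p)+(1-s)H_j(p)],\\
u(j+1,p)-u(j+s,p)&=(1-s)\,[G_j(p)-sH_j(p)].
\end{aligned}\tag{2}$$

We claim that at most $r$ optimal sets are non-convex. Call a block $j\ge1$ *active* at $p$ if it contains another action that is at least as good as its left endpoint $j$. In that case $G_j(p)+\tau H_j(p)\ge0$ for some $\tau\in[0,1]$. The quantity $G_j+\tau H_j$ is at most $3\cdot10^{-j}$ in state $\theta_+$ and at most $-1$ in every other state. Hence $\lambda=p(\theta_+)$ satisfies $1-\lambda\le3\cdot10^{-j}\lambda$. For all $i<j$ and $s\in[0,1]$, it follows that

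$$G_i(p)-sH_i(p)\ \ge\ 10^{-i}\lambda-3(1-\lambda)\ \ge\ (10^{-i}-9\cdot10^{-j})\lambda\ >\ 0. \tag{3}$$

By (2), the right endpoint is therefore strictly best in every block that precedes an active block.

Let $j$ be the last active block, with $j=0$ if there is none. The right endpoint is strictly best in each earlier block, and the left endpoint is strictly best in each later block. Thus $A^*(p)$ lies in block $j$. If $H_j(p)\ge0$, the payoff is concave on that block and $A^*(p)$ is convex. If $H_j(p)<0$, then $j\ge1$, the payoff is strictly convex on the block, and $A^*(p)\subseteq\{j,j+1\}$. The only possible non-convex optimal sets are thus $\{1,2\},\dots,\{r,r+1\}$.

We next verify (1). Action $0$ is uniquely optimal in state $\theta_-$. For an action $j+s$ with $s\in(0,1]$, choose a mixture $p$ of $\theta_-$ and $\theta_+$ with $G_j(p)=(2s-1)H_j(p)$. Since $H_j(p)>0$, the action $j+s$ is strictly best in block $j$, so this block is active if $j\ge1$. Since $G_j(p)-H_j(p)\le0$, no later block is active, by (3). Hence $A^*(p)=\{j+s\}$.

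Finally, in state $y$ the increment from $j+s$ to $j+s'$, where $s'=s+1/t$, equals

$$\pm\frac1t\,\big[y_j-2(s+s'-1)\big],$$

with the sign depending only on $j$. For large $t$, some threshold $2(s+s'-1)$ lies strictly between any two distinct values of the $j$th coordinate on $Y$. Take an ordering that attains $\chi$. The induced path through $Y$ crosses almost every axis-parallel hyperplane at most $\chi$ times. Integrating over the position of the hyperplane and summing over the $d$ directions gives $L(Y)\le d\chi$. Therefore

$$S_r(N)\ge\frac{\rho_d(N-2)}{d}. \tag{4}$$

Both lower bounds in Proposition 1 follow from (4) and Lemma 1(i).

### 2.2. From Short Paths to Few Crossings

We first collect some facts about $L$. The arguments are rectilinear versions of standard ones. See Few (1955) for the strip method and Steele and Snyder (1989) for the existence of the Euclidean limit.

**Lemma 1.** *Fix $d\ge2$.*

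*(i) The limit $\alpha_d$ exists, $\alpha_d\le d\,2^{-\gamma}$, and $\alpha_2=\sqrt2$. For every $n$, $\rho_d(n)\ge d(n-1)n^{-1/d}/(2e)$.*

*(ii) For each $\eta>0$ there is $C$ with the following property. If a metric space consists of $Q$ isometric copies of a finite set $Y\subset[0,1]^d$ at mutual distance at least $\eta$, then every path through all its points has length at least $Q(L(Y)-C)$.*

*(iii) For each $\varepsilon>0$ there is $C$ such that every list $Y$ of $n$ points in $\mathbb R^d$ satisfies*

$$L(Y)\le\alpha_d\operatorname{vol}(\operatorname{conv}Y)^{1/d}\,n^\gamma+(\varepsilon n^\gamma+C)\operatorname{diam}Y.$$

*Proof.* Let $h=(2/n)^{1/d}$. Take the lines parallel to the first axis through a randomly shifted grid of spacing $h$. A path of length at most $(1+h)(1/h+2)^{d-1}$ sweeps the unit cube along these lines. A detour from the nearest line to a given point and back has expected length $(d-1)h/2$. Hence

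$$\rho_d(n)\le(1+o(1))\,d\,(n/2)^\gamma. \tag{5}$$

For (ii), suppose that the path visits a given copy in $\ell$ separate runs of total length $I$. By (5), the $2\ell$ endpoints of the runs lie on a closed tour of length $O(\ell^\gamma)$. The runs, this tour, and a second copy of every other edge of the tour form a connected multigraph with even degrees. An Euler tour gives

$$L(Y)\le I+O(\ell^\gamma)\le I+\eta(\ell-1)+C.$$

The steps entering this copy have total length at least $\eta(\ell-1)$. Summing over the copies proves (ii).

For (i), take $Y$ attaining $\rho_d(n)$ and translate it by $(1+\eta)z$ for each $z\in\{0,\dots,t-1\}^d$. After rescaling, (ii) gives $\rho_d(t^dn)\ge t^{d-1}(\rho_d(n)-C)/(1+\eta)$. Since $\rho_d$ is nondecreasing,

$$\liminf_{N\to\infty}\frac{\rho_d(N)}{N^\gamma}\ge\frac{\rho_d(n)-C}{(1+\eta)n^\gamma}.$$

Taking the upper limit in $n$ and then letting $\eta\to0$ shows that $\alpha_d$ exists. Its upper bound is (5).

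An $\ell_1$-ball of radius $\frac12(d!/n)^{1/d}$ has volume $1/n$, so we can greedily choose $n$ points of the cube at least that far apart. Since $(d!)^{1/d}\ge d/e$, the lower bound on $\rho_d(n)$ follows. In the unit square, there are $(1+o(1))t^2/2$ points $(i/t,j/t)$ with $i+j$ even, and they are at least $2/t$ apart. Thus $\alpha_2\ge\sqrt2$, which matches (5).

For (iii), normalize $\operatorname{diam}Y=1$ and let $v=\operatorname{vol}(\operatorname{conv}Y)\le1$. Suppose that $J$ cubes of a grid of side $\delta$ meet $Y$. They lie in $\operatorname{conv}Y+[-\delta,\delta]^d$, so $J\delta^d\le v+O(\delta)$, uniformly in $Y$. If a cube holds $n'$ points, they can be visited at cost $\delta[(\alpha_d+\delta)(n')^\gamma+O_\delta(1)]$. Joining the cubes costs at most $J$. By Hölder's inequality,

$$L(Y)\le(\alpha_d+\delta)(v+O(\delta))^{1/d}n^\gamma+O_\delta(1).$$

Choosing $\delta$ small proves (iii). ∎

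Chazelle and Welzl (1989) show that any $N$ points in $\mathbb R^d$ lie on a path that crosses each hyperplane $O(N^\gamma)$ times. See Csikós and Mustafa (2026) for recent work on such paths, and Fekete, Lübbecke, and Meijer (2008) for related axis-parallel problems. We need a bound with the sharp constant. To obtain it, we combine duality and randomized rounding, which Har-Peled (2009) uses for crossing numbers, with the median partitions of Bentley (1975) and Karp (1977).

Let $X\subseteq\Theta$ and $x:X\to\mathbb R^d$. A *cut* is a pair $(j,c)$ consisting of a coordinate and a real number. It *separates* two states if one has $x_j\le c$ and the other has $x_j>c$. A set of cuts *explains* $\Delta_i$ on $X$ if any $\theta,\theta'\in X$ with $\Delta_i(\theta)\Delta_i(\theta')<0$ are separated by one of them. Along any ordering of $X$, the number of sign changes of $\Delta_i$ is then at most the total number of times these cuts are crossed.

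Given sets of cuts $T_1,\dots,T_k$ and a probability vector $w=(w_1,\dots,w_k)$, define rescaled coordinates

$$x^w_j(\theta)=\sum_{i=1}^k w_i\,\#\{c:(j,c)\in T_i,\ c<x_j(\theta)\}.$$

Each $x_j^w$ is a nondecreasing function of $x_j$, and

$$\|x^w(\theta)-x^w(\theta')\|_1=\sum_{i=1}^kw_i\,\#\{\text{cuts in }T_i\text{ separating }\theta\text{ and }\theta'\}. \tag{6}$$

**Lemma 2.** *Fix $d\ge2$, $K\ge1$, and $V\ge0$. Let $|X|\le N$, and let $T_0,T_1,\dots,T_k$ be sets of at most $K$ cuts each. Suppose that $T_0\cup T_i$ explains $\Delta_i$ on $X$ for every $i\ge1$, and that $\operatorname{vol}(\operatorname{conv}x^w(X))\le V$ for every $w$. Then $X$ has an ordering along which every increment changes sign at most*

$$(\alpha_dV^{1/d}+o(1))\,N^\gamma$$

*times. The $o(1)$ term depends only on $N$, $d$, $K$, and $V$.*

*Proof.* Choose an integer $h$ with $\log N\le N2^{-dh}\le2^d\log N$. The cuts of $T_0$ divide $X$ into at most $2^K$ parts. Halve each part recursively to depth $dh$, splitting at the median of each coordinate in turn and breaking ties arbitrarily. Call the nonempty leaves of the resulting binary trees *cells*. Each cell has at most $M=\lceil N2^{-dh}\rceil$ states.

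Say that a cut *splits* a node if it separates two of its states. When a node is halved along coordinate $j$, a cut in that coordinate splits at most one child. A cut therefore splits at most $2^{\ell-\lfloor\ell/d\rfloor}$ nodes at depth $\ell$ of each tree. In total it splits at most $B$ nodes, where

$$B=O(2^{(d-1)h})=O((N/M)^\gamma)=o(N^\gamma).$$

List the parts one after another, and list the cells of each part in leaf order. If a step between consecutive cells of a part crosses a cut, then that cut splits their lowest common ancestor. Distinct steps have distinct such ancestors. Hence each cut is crossed at most $B+2^K$ times between cells. The cuts of $T_0$ are never crossed within cells.

It remains to order each cell. Let $Z_i$ be the total number of crossings of cuts in $T_i$ within cells. By (6), for a given $w$, the minimum of $\sum_iw_iZ_i$ is the sum of $L(x^w(X'))$ over the cells $X'$. Any two cells are weakly separated in some coordinate, so the convex hulls of the sets $x^w(X')$ have disjoint interiors. Their volumes thus sum to at most $V$. By (6), their diameters sum to at most $KB$. Lemma 1(iii) and Hölder's inequality give

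$$\min\sum_iw_iZ_i\le\alpha_dV^{1/d}N^\gamma+(\varepsilon M^\gamma+C)KB.$$

Fix $\delta\in(0,1)$. For small $\varepsilon$ and large $N$, the right side is at most $\mu=(\alpha_dV^{1/d}+\delta)N^\gamma$.

By the minimax theorem, there is a random choice of orderings of the cells with $\mathbb EZ_i\le\mu$ for every $i$. Since $Z_i$ is additive over cells, we may draw the orderings independently from their marginal distributions. Each cell contributes between $0$ and $KM$ to $Z_i$, so Chernoff's bound gives

$$\Pr[Z_i>(1+\delta)\mu]\le\exp\Big(-\frac{\delta^2\mu}{3KM}\Big).$$

Cuts divide $X$ in at most $d(N+1)$ different ways, so there are only $O(N^K)$ distinct variables $Z_i$. Since $\mu\ge\delta N^\gamma$ and $M=O(\log N)$, a union bound yields orderings with $Z_i\le(1+\delta)\mu$ for all $i$. As $\delta$ was arbitrary, the lemma follows. ∎

### 2.3. Upper Bound

Consider any problem satisfying (1). Call two distinct actions $a,c$ *linked* if $A^*(p)=\{a,c\}$ for some $p$, and let $\Gamma$ be the graph of links. By (1), $a$ and $c$ tie at some full-support belief. Mixing in a little of that belief, we may take $p$ to have full support. A *bridge* is a link that lies on no cycle of $\Gamma$.

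Condition (1) also implies that no payoff vector is a convex combination of the others. In particular, no three are collinear.

A *polygon* is an optimal set, at a full-support belief, whose payoff vectors span a two-dimensional affine plane. It contains every action whose payoff vector lies in that plane, and these vectors are the vertices of a convex polygon. Two of its actions are linked if and only if they form a side. Indeed, a belief that selects exactly two vertices selects a side, and each side is selected by a small perturbation of the full-support belief.

Part (i) of the next lemma is the pivot step of the parametric simplex method of Gass and Saaty (1955).

**Lemma 3.** *Suppose that (1) holds.*

*(i) If $a\notin A^*(p)$, then $a$ is linked to some $c$ with $u(c,p)>u(a,p)$. In particular, $\Gamma$ is connected.*

*(ii) Every link is a bridge or a side of a polygon.*

*(iii) Let $\{a,c\}$ be a bridge. If $A^*(p)$ meets the component of $c$ after the bridge is deleted, then $u(c,p)\ge u(a,p)$.*

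*Proof.* Suppose that $a\notin A^*(p)$. Let $U=\{b:u(b,p)>u(a,p)\}$, and for $b\in U$ put

$$v_b=\frac{u(b)-u(a)}{u(b,p)-u(a,p)}.$$

These vectors are distinct because no three payoff vectors are collinear. Let $q$ be a belief with $a\in A^*(q)$ and $A^*(q)\cap U=\varnothing$. Put $t=\min_{b\in U}(-v_b\cdot q)>0$ and $q'=(q+tp)/(1+t)$. Then $A^*(q')$ consists of the minimizers $b$ together with those members of $A^*(q)$ that tie with $a$ at $p$.

For (i), choose a generic $q$ with $A^*(q)=\{a\}$. The minimizer is unique, so $A^*(q')$ is the required link. Repeating this step leads from any action to $A^*(p)$. By (1), $\Gamma$ is connected.

For (ii), let $\{a,c\}$ be a link, and let $E$ be the set of full-support beliefs at which $a$ and $c$ tie. Suppose first that $a\notin A^*(p)$ for some $p\in E$. The beliefs $q\in E$ with $A^*(q)=\{a,c\}$ form a nonempty relatively open subset of $E$. For a generic such $q$, we have $v_b\cdot q=v_{b'}\cdot q$ only if $v_b-v_{b'}$ is a multiple of $u(c)-u(a)$. Hence $A^*(q')$ is a polygon containing $a$ and $c$.

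Suppose instead that $a$ and $c$ are optimal throughout $E$. For each action $b$, the convex set of full-support beliefs at which $b$ is uniquely optimal misses $E$. Thus $u(c,\cdot)-u(a,\cdot)$ has a constant sign $\sigma(b)$ on that set. By continuity, it weakly has that sign wherever $b$ is optimal. If $b$ and $b'$ are linked and $\sigma(b)\ne\sigma(b')$, then a full-support belief with optimal set $\{b,b'\}$ lies in $E$. This forces $\{b,b'\}=\{a,c\}$. Since $\sigma(a)\ne\sigma(c)$, the link is a bridge.

For (iii), use (1) to perturb $p$ so that an action in the component of $c$ becomes uniquely optimal. By (i), a strictly improving path leads from $a$ to this action. The path must step from $a$ to $c$, so $c$ is better than $a$. Now let the perturbation vanish. ∎

From here on, suppose that at most $r$ optimal sets are non-convex, and put $d=r+1$. At most $r$ links join non-adjacent actions. Since $\Gamma$ is connected, at most $r$ adjacent pairs are unlinked. The cycle space of $\Gamma$, whose dimension is the number of links minus $k$, has dimension at most $r$.

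Call $a_i$ *ordinary* if $0<i<k$ and it is linked exactly to $a_{i-1}$ and $a_{i+1}$. Call all other actions *special*. There are at most $4r+2$ special actions. By Lemma 3(i),

$$\text{an ordinary action is optimal whenever it is at least as good as both adjacent actions.} \tag{7}$$

Let $F_1,\dots,F_g$ be the polygons that contain an ordinary action. A polygon containing an ordinary action also contains both adjacent actions, and these three determine its plane. Hence no other polygon contains that action. The boundary cycles of $F_1,\dots,F_g$ are therefore linearly independent, and $g\le r$.

Call an adjacent pair *exceptional* if it is neither a bridge nor a side of some $F_j$. By Lemma 3(ii), both actions of an exceptional pair are special, so there are at most $4r+1$ such pairs. If $g=r$, then $\Gamma$ has $k+r$ links and the boundary cycles span its cycle space. In that case every adjacent pair is linked and none is exceptional.

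We now assign coordinates $x_0,\dots,x_r$ to the states. Let $x_0(\theta)$ be the index of an action that is optimal in state $\theta$. For $1\le j\le g$, identify the plane of $F_j$ with $\mathbb R^2$. The payoff in state $\theta$ is an affine function on this plane. Let $x_j(\theta)\in[0,2\pi)$ be the angle of its gradient, with $x_j(\theta)=0$ if the gradient vanishes. Set $x_j=0$ for $j>g$.

For a side $f$ of $F_j$, let $\nu_f,\bar\nu_f\in[0,2\pi)$ be the angles of its outward and inward normals. A *stretch* is a maximal run of actions in which every adjacent pair is linked. There are at most $r+1$ stretches. The non-exceptional increments are explained as follows.

- If $f=\{a_{i-1},a_i\}$ is a side of $F_j$, then the cuts $(j,\nu_f)$ and $(j,\bar\nu_f)$ explain $\Delta_i$. As the gradient rotates, the ranking of the two actions changes only at these angles.
- If $\{a_{i-1},a_i\}$ is a bridge, then the cut $(0,i-1)$ explains $\Delta_i$ on any set of states whose actions $a_{x_0(\theta)}$ lie in one stretch. This follows from Lemma 3(iii), since deleting the bridge disconnects two actions of a stretch only if it lies between them.

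We divide the states into groups, whose number is bounded in terms of $r$, and apply Lemma 2 to each group. Concatenating the resulting orderings adds only a bounded number of sign changes.

*Case 1: $g<r$.* Group the states by the stretch containing $a_{x_0(\theta)}$ and by which exceptional increments are negative. Within a group, the exceptional increments need no cuts. No cut uses coordinate $r$, so Lemma 2 applies with $V=0$. Hence $\chi=o(N^\gamma)$.

*Case 2: $g=r$.* There is a single stretch and no exceptional pair. For $j=1,\dots,r$, let $X_j$ consist of the states, not already assigned, in which an ordinary action of $F_j$ is optimal. Deleting a bridge leaves $F_j$ within one component. By Lemma 3(iii), the bridge increments therefore need no cuts on $X_j$. Coordinate $0$ is unused, so Lemma 2 again applies with $V=0$.

Let $X_0$ consist of the remaining states. Let $T_0$ contain the cuts $(j,\nu_f)$ for all $j$ and all sides $f$ of $F_j$ with a special endpoint. Then $|T_0|\le r(8r+4)$. If $\{a_{i-1},a_i\}$ is a bridge, put $T_i=\{(0,i-1)\}$. Otherwise, choose a polygon $F_j$ having this pair as a side $f$, and put $T_i=\{(j,\bar\nu_f)\}$.

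We claim that $T_0\cup T_i$ explains $\Delta_i$ on $X_0$. Only a side $f$ with two ordinary endpoints needs checking. The polygon $F_j$ has a special action, for instance its smallest one. Walk from $f$ around the polygon in each direction until reaching sides $f'$ and $f''$ with a special endpoint. Let $J$ be the closed arc from $\nu_{f'}$ to $\nu_{f''}$ that contains $\nu_f$.

If the gradient in state $\theta$ vanishes or has its angle in $J$, then an ordinary action is best within $F_j$. By (7), that action is optimal. Hence no state of $X_0$ has $x_j\in J$. If the interval between the angles of two such states contains $\nu_f$, it must therefore contain all of $J$. The two states are then separated by $(j,\nu_{f'})\in T_0$, which proves the claim.

Each $T_i$ with $i\ge1$ consists of one cut. Thus $x^w(X_0)$ lies in a box whose side lengths sum to at most $1$, and whose volume is at most $d^{-d}$. Applying Lemma 2 with $V=d^{-d}$ gives

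$$\chi\le\Big(\frac{\alpha_d}{d}+o(1)\Big)N^\gamma.$$

Together with (4), this proves Proposition 1. ∎

## 3. Relation to Quasi-Concavity

Chen (2026) passes from convexity to local single crossing by way of quasi-concavity. Each of these two steps has a sharp extension in terms of the number of peaks.

**Proposition 2.** *If (1) holds and at most $r$ optimal sets are non-convex, then $u(\cdot,p)$ has at most $r+1$ peaks for every $p$. This bound is attained.*

*Proof.* A small perturbation of $p$ removes all ties without lowering the number of peaks. By Lemma 3(i), each non-optimal peak is then the worse endpoint of a link between non-adjacent actions. There are at most $r$ such links. For attainment, take a state $y\in(1,2)^{r+1}$ in Section 2.1, with $t$ large. Its payoff has one peak in block $0$ and further peaks at $2,\dots,r+1$. ∎

Let $P_m(N)$ be the largest crossing number among problems that have $N$ states and finitely many actions, satisfy (1), and have at most $m$ peaks under every belief.

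**Proposition 3.** *Fix $m\ge2$ and put $d=2m-1$. As $N\to\infty$,*

$$P_m(N)=\Big(\frac{\alpha_d}{(d!)^{1/d}}+o(1)\Big)N^{(2m-2)/(2m-1)}.$$

*Proof.* In each state $\theta$, the payoff alternately rises and falls, in the weak sense, with turning points at indices $x_1(\theta)\le\dots\le x_d(\theta)$. If $\Delta_i(\theta)\ne0$, its sign is $(-1)^{\#\{j:\,x_j(\theta)\le i-1\}}$. Hence $T_i=\{(j,i-1):1\le j\le d\}$ explains $\Delta_i$. For every $w$, the points $x^w(\theta)$ lie in the simplex $0\le z_1\le\dots\le z_d\le1$. Lemma 2 with $V=1/d!$ gives the upper bound.

For the lower bound, fix $\eta>0$, a list $Y$ attaining $\rho_d(n)$, and a large integer $t$. Put $R=(1+\eta)t$. Take one state for each point $x=(1+\eta)z+y$, where $y\in Y$ and $z$ is an integer vector with $0\le z_1<\dots<z_d<t$. Its payoff is

$$u(a,x)=\int_0^a\prod_{j=1}^d(x_j-c)\,dc.$$

Add two states with payoffs $-a^2$ and $-(R-a)^2$, and let $A$ be a fine grid in $[0,R]$. Mixtures of the last two states give (1). Since $d$ is odd, every expected payoff is a polynomial of degree $2m$ or $2$ with a negative leading coefficient. It has at most $m$ local maxima on $\mathbb R$, and hence at most $m$ peaks on $A$.

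Let $D(x,x')$ be the measure of the set of $c\in[0,R]$ at which the integrands of $x$ and $x'$ have opposite signs. Choose the grid so that each open interval between consecutive points of $\{0,R\}\cup\{x_j\}_{x,j}$ contains two actions. For almost every $c$, the signs of the integrands are then the signs of some increment. Thus an ordering that attains $\chi$ has $D$-length at most $R\chi$.

For two points with the same $z$, the distance $D$ equals the $\ell_1$-distance. For $z\ne z'$, let $\zeta$ be the smallest integer that appears in just one of them. The integrands have opposite signs between $(1+\eta)\zeta+1$ and $(1+\eta)(\zeta+1)$, so $D\ge\eta$. Lemma 1(ii) yields

$$(1+\eta)\,t\,\chi\ge\binom td\,(\rho_d(n)-C).$$

There are $n\binom td+2$ states, and duplicating states covers the intermediate values of $N$. Letting $t\to\infty$ gives

$$\liminf_{N\to\infty}\frac{P_m(N)}{N^\gamma}\ge\frac{\rho_d(n)-C}{(1+\eta)\,(d!)^{1/d}\,n^\gamma}.$$

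Now let $n\to\infty$ and then $\eta\to0$. ∎

Although Propositions 2 and 3 are both sharp, together they give only $S_r(N)=O(N^{2r/(2r+1)})$. For $r\ge1$, counting peaks therefore does not recover the exponent in Proposition 1.

## 4. Other Relaxations

### 4.1. Bounds on Each Optimal Set

Proposition 1 limits the number of non-convex optimal sets. One could instead require each optimal set to be small and nearly convex. This places almost no restriction on the crossing number.

**Proposition 4.** *For every $N\ge3$, there is a problem satisfying (1) with $\chi\ge N-2$ in which every optimal set has at most three actions and is a union of at most two convex sets.*

*Proof.* Let $k=2^{N-2}+1$ and $a_i=i/k$. Two states, $\theta_-$ and $\theta_+$, have payoffs $-a^2$ and $-(1-a)^2$. Their mixtures give (1). In every other state, action $0$ pays $1$ and the remaining payoffs have absolute value below $1/(8k^2)$. Choose these payoffs so that $\Delta_2,\dots,\Delta_k$ display all strict sign patterns on those $N-2$ states.

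If $p(\theta_-)+p(\theta_+)\le1/4$, then $A^*(p)=\{0\}$. Otherwise, the second differences of $u(\cdot,p)$ on $\{a_1,\dots,a_k\}$ are negative. Then $A^*(p)\setminus\{0\}$ is convex and has at most two actions.

Every increment is negative at $\theta_-$ and positive at $\theta_+$, while its other signs can be chosen freely. Along any ordering, some increment therefore changes sign at every step except at most one. ∎

### 4.2. Continuous Action Space

The two lower-bound constructions also work on an interval of actions, with derivatives in place of increments. In Section 2.1, replacing $s$ by $3s^2-2s^3$ within each block makes the payoff differentiable. The payoffs in Proposition 3 are already polynomials. Our upper bounds are proved only for finite action sets.

For intervals, Proposition 2 of Chen (2026) replaces (1) by the condition that both endpoints are optimal under some belief. That condition is too weak when optimal actions need not be unique. Let $A=[0,1]$, $u(a,\theta_0)=0$, and $u(a,\theta_1)=(a-1/3)^2$. The optimal set is $[0,1]$ when $\theta_0$ is certain and $\{1\}$ otherwise. Thus the endpoint condition holds and every optimal set is convex, yet $u(\cdot,\theta_1)$ is not quasi-concave.
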